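# Partial monitoring with logit outcomes: the optimal regret exponents in polynomial time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study finite partial-monitoring games in which the hidden outcome follows a bounded multinomial logit model of $d$-dimensional, adversarially chosen side information. Each outcome may comprise several latent types. Since the feedback merges types, the log-likelihood is not concave. We give a polynomial-time learner with regret $\widetilde O(d^{1/10}T^{7/10})$ in every easy game and $\widetilde O(d^{1/13}T^{10/13})$ in every hard game, whatever the number of types. Under the tensor PCA conjecture these exponents of $T$ are optimal in polynomial time for every such game, while the minimax exponents are $2/3$ and $3/4$. With a bounded number of types the minimax exponents drop to $1/2$ and $2/3$. The polynomial-time exponents do not drop at all, assuming the hardness of a labelled "parallel pancakes" problem, for which we prove a low-degree lower bound. The main tool is an online estimator for sums of softmax probabilities whose cumulative squared error is $\widetilde O(d^{1/5}T^{2/5})$ on arbitrary inputs.

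## 1 Introduction

In a partial-monitoring game a learner repeatedly picks an action while an outcome is picked out of its sight. Two known matrices turn the pair into a loss, which stays hidden, and a feedback symbol, which is shown. Finite games fall into four categories [Bartók et al., 2014]. Besides the trivial and the hopeless ones, there are *easy* games, whose minimax regret grows as $T^{1/2}$, and *hard* games, where it grows as $T^{2/3}$.

Product testing is the standard easy game. Suppose that the inspector sees some features of a product before deciding whether to test it. A product can be sound in several ways and faulty in several ways, and the textbook model for which of these types occurs is the multinomial logit. A test, however, reports only "pass" or "fail". The probability of a symbol is then a sum of softmax coordinates, and maximum likelihood is no longer a convex problem.

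Bartók and Szepesvári [2012], who brought side information into partial monitoring, avoided this difficulty by giving each action a logit model for its own symbols. They obtained $\widetilde O(\sqrt T)$ regret in easy games, assuming that the separate models are compatible with a common outcome distribution. They expected efficient estimation to be more difficult at the level of the outcomes, and left its feasibility open.

We determine what is feasible when the logit model is placed on the outcomes. The table shows the best exponent $\alpha$ in a regret bound $\mathrm{poly}(d)\,T^\alpha$. Each entry holds for every game of the category.

| | minimax, bounded number of types | minimax, any number of types | polynomial time, either case |
|---|---|---|---|
| easy games | $1/2$ | $2/3$ | $\mathbf{7/10}$ |
| hard games | $2/3$ | $3/4$ | $\mathbf{10/13}$ |

All upper bounds and the first two columns are unconditional. The lower bounds in the last column are conditional. For any number of types they follow from the tensor PCA conjecture. For a bounded number of types, that conjecture gives $2/3$ and $3/4$, which already excludes the classical rates. The exact values then follow from a second conjecture, which we formulate and support in Section 6.

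The algorithm rests on a decomposition that is computed online and holds for arbitrary inputs. It writes every mixture of exponentials as the sum of a linear function of few features and a bilinear form of small trace norm, both of whose arguments have small covariance. The cost of learning the two parts balances at $T^{2/5}$.

### 1.1 Related work

Linear models of side information were developed further by Kirschner et al. [2023] and Heuillet et al. [2024]. For general model classes, Foster et al. [2021] reduce decision making to online estimation. Balagopalan et al. [2026] make this reduction efficient for partial monitoring, using $\epsilon$-greedy exploration and inverse gap weighting [Abe and Long, 1999, Foster and Rakhlin, 2020]. These reductions assume an estimation oracle. Our action rules are adapted from them, and our contribution is to build the estimator and to find its limits.

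We know of no earlier polynomial-time guarantee for the present model. The usual distribution-free approach to networks with smooth activations is a kernel relaxation [Shalev-Shwartz et al., 2011, Zhang et al., 2016]. Its cumulative squared error is of order $\sqrt T$, which corresponds to regret $T^{3/4}$ in easy games and $T^{4/5}$ in hard ones. Bach [2017] discusses the computational difficulty of optimizing over the convex hull of the neurons. Balanced flattenings are known to help in tensor recovery from random measurements [Mu et al., 2014, Barak and Moitra, 2016], whereas our inputs are adversarial.

The estimator draws on several existing ideas: online PCA with spectral error [Karnin and Liberty, 2015], tensor trains [Oseledets, 2011], second-order matrix exponential weights [Hazan et al., 2012, Foster et al., 2018], and defensive forecasting [Vovk et al., 2005]. The lower bounds turn a learner into a test, in the manner of Daniely et al. [2013]. Parallel pancakes are due to Diakonikolas et al. [2017], and a different labelled version appears in Bubeck et al. [2019].

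## 2 Problem definition

A game has a loss matrix $\mathbf L\in[0,1]^{N\times M}$ and a feedback matrix $\mathbf H\in\Sigma^{N\times M}$. Side information lies in the Euclidean unit ball of $\mathbb R^d$. Fix $B>0$. A *logit model with $m$ types* gives each type $l$ an outcome $o(l)\in[M]$, a weight $\mu_l>0$ and a vector $\theta_l$ with $\|\theta_l\|\le B$. Outcome $j$ has probability

$$f_j(x)=\frac{\sum_{l:\,o(l)=j}\mu_le^{\langle\theta_l,x\rangle}}{\sum_l\mu_le^{\langle\theta_l,x\rangle}}.$$

This is the ordinary multinomial logit model for the game in which each column is repeated once per type. Let $\mathcal F_{d,m}$ contain the models with at most $m$ types, and let $\mathcal F_d=\bigcup_m\mathcal F_{d,m}$.

The opponent secretly fixes $f$. In round $t$ it presents $x_t$, which may depend on $f$ and on the past. The learner picks $I_t$, an outcome $J_t\sim f(x_t)$ is drawn, and the learner sees $\mathbf H_{I_t,J_t}$. Write $\ell_a$ for row $a$ of $\mathbf L$ and $\Delta_a(p)=\max_b(\ell_a-\ell_b)^\top p$. The regret is

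$$\mathbb E\sum_{t=1}^T\Delta_{I_t}(f(x_t)).$$

We say that an exponent $\alpha$ is attainable

- *for any number of types* if, for some $c$, a learner has regret at most $cd^cT^\alpha$ on $\mathcal F_d$ for all $d,T$;
- *for a bounded number of types* if there is a $c$ such that, for each $m$, some learner has regret at most $C_md^cT^\alpha$ on $\mathcal F_{d,m}$ for all $d,T$. Here $C_m$ may depend on $m$ arbitrarily.

The table lists the infima of the attainable exponents. Learners know $d$ and $T$, and polynomial time means polynomial in these. We count operations on real numbers and treat eigendecompositions, elementary functions and Gaussian sampling as primitives. The notation $\widetilde O$ hides powers of $\log T$ and constants depending on the game and on $B$.

## 3 Preliminaries

The following notions are those of Bartók et al. [2014]. The *signal matrix* $S_a$ has a row for each symbol of action $a$, namely the indicator of the outcomes that produce it. Thus $S_ap$ is the law of the feedback. The *cell* of $a$ is the set $\mathcal C_a$ of outcome distributions with $\Delta_a(p)=0$. An action is *Pareto optimal* if its cell has dimension $M-1$. Such cells cover the simplex. Two Pareto optimal actions $i,j$ are *neighbors* if $\dim(\mathcal C_i\cap\mathcal C_j)=M-2$. In that case let $\mathcal N_{ij}=\{a:\mathcal C_i\cap\mathcal C_j\subseteq\mathcal C_a\}$.

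**Definition 1.** *A game with at least one pair of neighbors is* easy *if all neighbors satisfy $\ell_i-\ell_j\in\sum_{a\in\mathcal N_{ij}}\operatorname{Im}S_a^\top$. It is* hard *if it is not easy but all neighbors satisfy $\ell_i-\ell_j\in\sum_{a\in[N]}\operatorname{Im}S_a^\top$.*

The remaining games have zero or linear regret. We need three known facts. The third is the monotone path property used by Lattimore and Szepesvári [2019].

**Lemma 1.** *Let $i,j$ be neighbors.*

*(i) For $a\in\mathcal N_{ij}$, the vector $\ell_a$ is a convex combination of $\ell_i$ and $\ell_j$.*

*(ii) A relative interior point of $\mathcal C_i\cap\mathcal C_j$ has positive coordinates, and its set of optimal actions is $\mathcal N_{ij}$.*

*(iii) Suppose that distinct loss vectors have distinct expected losses at $\bar p$. Then every Pareto optimal action is joined to an action optimal at $\bar p$ by a path of neighbors along which $\Delta_\cdot(\bar p)$ decreases.*

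*Proof.* The set $\mathcal C_i\cap\mathcal C_j$ spans $(\ell_j-\ell_i)^\perp$. Hence $\ell_a-\ell_i=\tau(\ell_j-\ell_i)$ for $a\in\mathcal N_{ij}$. Optimality of $i$ and $j$ on their cells forces $\tau\in[0,1]$.

For (ii), a nonnegative affine function on a convex set that vanishes at a relative interior point vanishes on the whole set. Apply this to $(\ell_a-\ell_i)^\top p$ and to the coordinates. No coordinate vanishes on all of $\mathcal C_i\cap\mathcal C_j$, because $(\ell_j-\ell_i)^\top p$ takes both signs on the simplex.

For (iii), draw a segment from a generic point of the given cell to $\bar p$. It misses all intersections of cells that have dimension at most $M-3$. So consecutive linear pieces of $\min_b\ell_b^\top p$ along it belong to neighbors. By concavity, the values of these pieces at $\bar p$ decrease. □

Let $\mathcal G$ be the class of functions $g(x)=\sum_l\mu_le^{\langle\theta_l,x\rangle-B}$ with $\mu_l\ge0$, $\sum_l\mu_l\le1$ and $\|\theta_l\|\le B$. After normalizing the weights, the probability of any symbol under any action has the form

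$$q(x)=g_1(x)/g_0(x),\qquad g_0,g_1\in\mathcal G,\qquad e^{-2B}\le g_0\le1.$$

An *estimator* receives $x_t$, predicts $\hat q_t\in[0,1]$, and then sees a bit $y_t$ with conditional mean $q(x_t)$. The number $n\le T$ of rounds may be random, provided that each round is committed to before its bit is drawn. The estimator has *error* $\mathcal E(T)$ if always $\mathbb E\sum_{t\le n}(\hat q_t-q(x_t))^2\le\mathcal E(T)$.

## 4 The algorithm

Set

$$K=1+\lceil\log_2T+2B\rceil,\qquad\lambda=d^{2/5}T^{4/5},\qquad\rho=2K^{3/2},\qquad\sigma^2=2K^3\lambda,\qquad\eta=1/(2\sigma).$$

### 4.1 The features

The subroutine Split receives vectors $z_1,z_2,\dots$ of norm at most one and maintains a growing subspace, starting from $U_0=\{0\}$. Let $Q_t$ be the projection onto $U_t^\perp$ and let $C_t=\sum_{s\le t}z_sz_s^\top$. On receiving $z_t$, Split forms $U_t$ by adding to $U_{t-1}$ the eigenvectors of $Q_{t-1}C_tQ_{t-1}$ whose eigenvalues exceed $\lambda$. It returns the *heavy part* $z_t-Q_tz_t$ and the *light part* $Q_tz_t$.

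We run $K$ copies. Put $v_{0,t}=1$. For $k=1,\dots,K-1$, copy $k$ splits

$$v_{k-1,t}\otimes x_t=v_{k,t}+w_{k,t}$$

into its heavy and light parts, in this order. The last copy splits

$$\phi(x_t)=h_t+r_t,\qquad\text{where }\phi(x)=K^{-1/2}\big(1,x,x^{\otimes2},\dots,x^{\otimes(K-1)}\big).$$

Let $v_t$ and $w_t$ be the concatenations of the $v_{k,t}$ and of the $w_{k,t}$. Finally, let $\psi_t=(v_t,\,w_t\otimes h_t)$.

No tensor is stored explicitly. Split needs only the inner products of its inputs, and these are products and sums of inner products already computed. We write each sequence of vectors in its own Gram–Schmidt basis. Then $\psi_t,w_t,r_t\in\mathbb R^T$, and the coordinates of past vectors never change.

### 4.2 The estimator

For a candidate prediction $q$, define

$$\Psi_t(q)=\binom{\psi_t}{-q\psi_t},\qquad W_t(q)=\binom{w_t}{-qw_t}r_t^\top\in\mathbb R^{2T\times T}.$$

We omit the argument when $q=\hat q_t$. Let $\delta_t=y_t-\hat q_t$ and

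$$V_t=I+\sum_{s\le t}\Psi_s\Psi_s^\top,\qquad\kappa_t=\frac1{1+\Psi_t^\top V_{t-1}^{-1}\Psi_t}.$$

The *innovations* of a sequence $(c_t)$ of numbers or matrices are

$$\widetilde c_t=c_t-\sum_{s<t}\big(\Psi_t^\top V_{t-1}^{-1}\Psi_s\big)c_s.$$

A matrix $A$, corrected by ridge regression, predicts the residual $\delta_t$ by

$$p_t(A,q)=\langle A,W_t(q)\rangle+\Psi_t(q)^\top V_{t-1}^{-1}\sum_{s<t}\Psi_s\big(\delta_s-\langle A,W_s\rangle\big).\tag{1}$$

This is affine in $q$. The estimator looks for the $q$ at which the predicted residual vanishes.

**Algorithm 1** The estimator SplitLogit, round $t$

1. Receive $x_t$ and compute $\psi_t,w_t,r_t$.
2. Let $X_t$ be $\exp\sum_{s<t}(Z_s-Z_s^2)$ divided by its trace. Let $A_t$ be $2\rho$ times its upper right $2T\times T$ block.
3. Predict a root $\hat q_t\in[0,1]$ of $p_t(A_t,\cdot)$. If there is none, predict $1$ if this function is positive on $[0,1]$ and $0$ otherwise.
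4. Observe $y_t$. Set $\Gamma_t=\kappa_t\delta_t\widetilde W_t$ and $Z_t=\eta\begin{pmatrix}0&\Gamma_t\\ \Gamma_t^\top&0\end{pmatrix}$.

All steps take polynomial time. Whatever $y_t$ is, step 3 guarantees

$$\delta_t\,p_t(A_t,\hat q_t)\le0.\tag{2}$$

### 4.3 Choosing actions

The learner keeps one estimator for each action and symbol. In each round it queries all of them, obtaining estimates $\hat q_a$ of the vectors $S_af(x_t)$. An estimator that is not updated discards the round.

In an *easy* game the learner draws $I_t$ from a distribution $\pi$ that minimizes, to within $1/T$,

$$\max_p\sum_a\pi_a\big(\Delta_a(p)-\gamma\|S_ap-\hat q_a\|^2\big),\tag{3}$$

and updates the estimators of $I_t$. The objective is convex in $\pi$. It is evaluated by solving $N$ concave quadratic programs over the simplex, one for each candidate optimal action.

In a *hard* game, fix a Pareto optimal action $a_0$. By Lemma 1(iii), every Pareto optimal $a$ satisfies $\ell_a-\ell_{a_0}=\sum_bS_b^\top u_{ab}$ for some vectors $u_{ab}$. With probability $n/T$ the learner explores: it plays a uniformly random action and updates that action's estimators. Otherwise it plays a Pareto optimal action minimizing $\sum_bu_{ab}^\top\hat q_b$. The estimators are tuned for horizon $n$ and restarted after every $n$ explorations. The parameters $\gamma$ and $n$ are chosen below.

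## 5 Analysis of the algorithm

### 5.1 The estimation error

**Lemma 2.** *Over at most $T$ rounds, the subspace of Split lies in the span of its inputs and has dimension at most $T/\lambda$. Moreover, $\sum_t(Q_tz_t)(Q_tz_t)^\top\preceq K^2\lambda I$.*

*Proof.* The first claim follows by induction. Pad the input with zeros to length $T'=2^{K-1}$. The added eigenvectors $u$ are orthonormal and satisfy $u^\top C_{T'}u>\lambda$. Since $\operatorname{tr}C_{T'}\le T$, there are at most $T/\lambda$ of them. By construction, $Q_tC_tQ_t\preceq\lambda I$ for every $t$.

For the last claim we use the Rademacher–Menshov argument. Fix a vector $u$ and put $Q_{T'+1}=0$. For a dyadic interval $I=[a,b]$ let $u_I=(Q_a-Q_{b+1})u$. This vector lies in the range of $Q_a$, so

$$\sum_{t\le a}\langle u_I,z_t\rangle^2\le\lambda\|u_I\|^2.$$

The interval $[t,T']$ is a disjoint union of at most $K$ dyadic intervals, and $Q_tu$ is the sum of the corresponding $u_I$. Hence

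$$\sum_t\langle Q_tu,z_t\rangle^2\le K\sum_I\sum_{t\le\min I}\langle u_I,z_t\rangle^2\le K\lambda\sum_I\|u_I\|^2\le K^2\lambda\|u\|^2,$$

because the $u_I$ on each of the $K$ dyadic levels are orthogonal components of $u$. □

The next lemma is the decomposition announced in the introduction.

**Lemma 3.** *For any $x_1,\dots,x_n$ in the unit ball, $n\le T$, the following hold.*

*(i) The vectors $\psi_t$ span at most $1+2Kd(T/\lambda)^2$ dimensions, and $\|\psi_t\|^2\le K+1$.*

*(ii) $\sum_tW_tW_t^\top\preceq\sigma^2I$ and $\sum_tW_t^\top W_t\preceq\sigma^2I$.*

*(iii) For each $g\in\mathcal G$ there are a vector $b$ with $\|b\|^2\le1+K^3$ and a matrix $A$ of trace norm at most $K^{3/2}$ such that*

$$\big|g(x_t)-\langle b,\psi_t\rangle-w_t^\top Ar_t\big|\le1/T\qquad\text{for all }t.$$

*Proof.* Heavy and light parts are orthogonal, so $\|v_{k,t}\|^2+\|w_{k,t}\|^2\le\|v_{k-1,t}\|^2$. Therefore $\|w_t\|\le1$ and $\|v_t\|^2\le K$. Also $\|h_t\|,\|r_t\|\le1$.

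(i) If $T/\lambda<1$, all heavy parts vanish and the claim is clear. Otherwise, $w_{k,t}$ lies in $\operatorname{span}_s(v_{k-1,s})\otimes\mathbb R^d$, which has dimension at most $dT/\lambda$. So the $w_t\otimes h_t$ span at most $Kd(T/\lambda)^2$ dimensions. The $v_t$ span at most $1+KT/\lambda$.

(ii) Lemma 2 gives $\sum_tr_tr_t^\top\preceq K^2\lambda I$. With Cauchy–Schwarz over the blocks, it also gives $\sum_tw_tw_t^\top\preceq K^3\lambda I$. Stacking $w_t$ with $-\hat q_tw_t$ costs a factor of at most two.

(iii) The Taylor expansion of $g$ is $\sum_j\langle a_j,x^{\otimes j}\rangle$, where

$$a_j=\frac{e^{-B}}{j!}\sum_l\mu_l\theta_l^{\otimes j}.$$

Let $\pi_j=e^{-B}B^j/j!$. The norm of $a_j$, and the trace norm of each of its flattenings, is at most $\pi_j$. Dropping the terms with $j\ge K$ changes $g$ by at most $2^{-K}\sum_j2^j\pi_j=2^{-K}e^B\le1/T$.

Induction on $j<K$ gives

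$$x_t^{\otimes j}=v_{j,t}+\sum_{k=1}^jw_{k,t}\otimes x_t^{\otimes(j-k)}.$$

So the truncated series equals $\langle a,v_t\rangle+w_t^\top A\phi(x_t)$, where $a=(a_0,\dots,a_{K-1})$ and $A$ is the following block matrix. For $1\le k\le j<K$, its block $(k,j-k)$ is $\sqrt K$ times the $d^k\times d^{j-k}$ flattening of $a_j$. The other blocks are zero. We have $\|a\|\le1$, and the trace norm of $A$ is at most $\sqrt K\sum_{j<K}j\pi_j\le K^{3/2}$.

Substitute $\phi(x_t)=h_t+r_t$ and take $b=(a,\operatorname{vec}A)$. Passing to Gram–Schmidt coordinates projects $b$ and $A$, which does not increase their norms. □

The two parts in (iii) may be large and nearly cancel, which is why the algorithm works with innovations. The identity below is known [Zhdanov and Kalnishkan, 2013].

**Lemma 4.** *Every real sequence $(c_t)$ satisfies*

$$\sum_{t\le n}\kappa_t\widetilde c_t^{\,2}=\min_b\Big\{\|b\|^2+\sum_{t\le n}(c_t-\langle b,\Psi_t\rangle)^2\Big\}.\tag{4}$$

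*Consequently, $\sum_tZ_t^2\preceq I/4$.*

*Proof.* After $t-1$ rounds, the objective equals its minimum plus $\|b-b_{t-1}\|^2_{V_{t-1}}$, where $b_{t-1}=V_{t-1}^{-1}\sum_{s<t}\Psi_sc_s$. Adding the next square raises the minimum by $\kappa_t\widetilde c_t^{\,2}$. This proves (4).

Taking $b=0$ shows that $\sum_t\kappa_t\widetilde c_t^{\,2}\le\sum_tc_t^2$. Apply this to $c_t=u^\top W_tu'$ and sum over an orthonormal basis of vectors $u'$. Since $\kappa_t\delta_t^2\le1$, we get

$$\sum_t\Gamma_t\Gamma_t^\top\preceq\sum_t\kappa_t\widetilde W_t\widetilde W_t^\top\preceq\sum_tW_tW_t^\top\preceq\sigma^2I.$$

The same holds for the transposes. Finally, $Z_t^2=\eta^2\operatorname{diag}(\Gamma_t\Gamma_t^\top,\Gamma_t^\top\Gamma_t)$. □

**Theorem 1.** *SplitLogit has error $\mathcal E(T)\le Ce^{2B}K^4d^{1/5}T^{2/5}$, where $C$ is an absolute constant.*

*Proof.* Let $Y_t=\sum_{s\le t}(Z_s-Z_s^2)$. By Lemma 4, $\|Z_t\|\le1/2$. The Golden–Thompson inequality, together with $e^{z-z^2}\le1+z$ for $|z|\le1/2$, gives

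$$\operatorname{tr}e^{Y_t}\le\big(1+\operatorname{tr}X_tZ_t\big)\operatorname{tr}e^{Y_{t-1}}.$$

Since $\operatorname{tr}X_tZ_t=\eta\langle A_t,\Gamma_t\rangle/\rho$, it follows that

$$\eta\Big\|\sum_t\Gamma_t\Big\|-\frac14\le\lambda_{\max}(Y_n)\le\log(3T)+\frac\eta\rho\sum_t\langle A_t,\Gamma_t\rangle.$$

Thus every $A$ of trace norm at most $\rho$ satisfies

$$\sum_t\langle A-A_t,\Gamma_t\rangle\le2\rho\sigma\big(\log(3T)+1/4\big)=O(K^4\sqrt\lambda).\tag{5}$$

Put $G_t=g_1(x_t)-\hat q_tg_0(x_t)$. Stack the representations of $g_1$ and $g_0$ from Lemma 3(iii). This gives $b$ with $\|b\|^2\le2+2K^3$ and $A$ of trace norm at most $\rho$ such that

$$|G_t-\langle b,\Psi_t\rangle-\langle A,W_t\rangle|\le2/T.$$

These may depend on the whole sequence, which is harmless because (4) and (5) hold on every path.

The sequence $c_t=\delta_t-\langle A,W_t\rangle$ has innovations $\widetilde c_t=\delta_t-p_t(A,\hat q_t)$. Also, $p_t(A,\hat q_t)=p_t(A_t,\hat q_t)+\langle A-A_t,\widetilde W_t\rangle$. By (2),

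$$\kappa_t\widetilde c_t^{\,2}\ge\kappa_t\delta_t^2-2\kappa_t\delta_tp_t(A,\hat q_t)\ge\delta_t^2-(1-\kappa_t)-2\langle A-A_t,\Gamma_t\rangle.$$

Since $\kappa_t=\det V_{t-1}/\det V_t$, Lemma 3(i) yields

$$\sum_t(1-\kappa_t)\le\log\det V_n=O\big(K+K^2d(T/\lambda)^2\big).$$

Sum over $t$ and apply (4) and (5). The approximation error $2/T$ contributes $O(1)$ in total, so

$$\sum_t\big(\delta_t^2-(\delta_t-G_t)^2\big)=O\big(K^2d(T/\lambda)^2+K^4\sqrt\lambda\big)=O\big(K^4d^{1/5}T^{2/5}\big).\tag{6}$$

Finally, $G_t=g_0(x_t)(q(x_t)-\hat q_t)$. The conditional mean of the $t$-th term in (6) is therefore

$$\big(2g_0(x_t)-g_0(x_t)^2\big)(q(x_t)-\hat q_t)^2\ge e^{-2B}(q(x_t)-\hat q_t)^2.$$

Taking expectations finishes the proof. □

For comparison, we record what is possible with unlimited computation.

**Proposition 1.** *There is an estimator with error $\widetilde O((dT)^{1/3})$. For models with at most $m$ types, there is one with error $\widetilde O(md)$.*

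*Proof.* For the square loss on $[-1,1]$, the exponentially weighted average of $n_0$ experts has regret at most $8\log n_0$ [Cesa-Bianchi and Lugosi, 2006, Section 3.3]. With $m$ types, the functions $q$ have a uniform $1/T$-net of log-size $\widetilde O(md)$. This gives the second claim.

The first claim follows from Theorem 1 if $d>\sqrt T$. Otherwise we use Maurey's sampling argument. Redefine

$$\lambda=T^{2/3}d^{-1/3},\qquad\psi_t=h_t,\qquad W_t(q)=(r_t,-qr_t),$$

and let $k=\lceil(T/d^2)^{1/3}\rceil$. By Taylor expansion, $e^{\langle\theta,x\rangle-B}$ is within $1/T$ of $\langle a(\theta),\phi(x)\rangle$ for a vector with $\|a(\theta)\|^2\le K$. Let $\mathcal V$ consist of $0$ and the $a(\theta)$ for $\theta$ in a $1/T$-net of the $B$-ball, so that $\log|\mathcal V|=O(dK)$. Then $G_t$ is within $4/T$ of $\langle b,\Psi_t\rangle+\langle b,W_t\rangle$ for some $b\in(\operatorname{conv}\mathcal V)^2$.

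An expert is a pair $A$ of averages of $k$ elements of $\mathcal V$. It predicts (1), clipped to $[-1,1]$. The weighted average of the experts is continuous in $q$. Choose $\hat q_t$ from it as in step 3, so that its squared error is at least $\delta_t^2$. The squared error of an expert is at most $\min(4,\widetilde c_t^{\,2})\le\kappa_t\widetilde c_t^{\,2}+4(1-\kappa_t)$. By (4), every expert satisfies

$$\sum_t\delta_t^2\le\sum_t\big(\delta_t-\langle b,\Psi_t\rangle-\langle A,W_t\rangle\big)^2+O(KT/\lambda+kdK).$$

Average this over an expert whose $2k$ elements are drawn independently so that $\mathbb EA=b$. By Lemma 2, the variances add at most $2K^3\lambda/k$. The left side of (6) is thus $\widetilde O(T/\lambda+kd+\lambda/k)=\widetilde O((dT)^{1/3})$. Conclude as in Theorem 1. □

### 5.2 The regret

**Theorem 2.** *The following regret bounds hold against adaptively chosen side information.*

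| | easy games | hard games |
|---|---|---|
| polynomial time, on $\mathcal F_d$ | $\widetilde O(d^{1/10}T^{7/10})$ | $\widetilde O(d^{1/13}T^{10/13})$ |
| unlimited time, on $\mathcal F_d$ | $\widetilde O(d^{1/6}T^{2/3})$ | $\widetilde O(d^{1/8}T^{3/4})$ |
| unlimited time, on $\mathcal F_{d,m}$ | $\widetilde O(\sqrt{mdT})$ | $\widetilde O((md)^{1/3}T^{2/3})$ |

*Proof.* Consider an easy game. We claim that the minimum of (3) is $O(1/\gamma)$. By the minimax theorem, it suffices to respond to a random $p$. If $p$ has mean $\bar p$, then $\mathbb E\|S_ap-\hat q_a\|^2\ge\mathbb E\|S_a(p-\bar p)\|^2$. It is therefore enough to find, for each $\bar p$, a distribution $\pi$ such that for all $p$,

$$\sum_a\pi_a\Delta_a(p)\le O(1/\gamma)+\gamma Q,\qquad\text{where }Q=\sum_a\pi_a\|S_a(p-\bar p)\|^2.\tag{7}$$

By compactness we may assume that $\bar p$ is as in Lemma 1(iii).

Let $\bar\Delta_a=\Delta_a(\bar p)$, and let $a_0$ be Pareto optimal with $\bar\Delta_{a_0}=0$. Let $\mathcal A$ contain the actions whose loss vectors are convex combinations of Pareto optimal ones. For a parameter $\beta>0$, set $\pi_a=1/(N+\beta\bar\Delta_a)$ on $\mathcal A\setminus\{a_0\}$ and give the remaining mass to $a_0$. Put $\xi_a=(\ell_a-\ell_{a_0})^\top(p-\bar p)$.

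For Pareto optimal $a$, Lemma 1 and Definition 1 place $\ell_a-\ell_{a_0}$ in the sum of the spaces $\operatorname{Im}S_b^\top$ with $b\in\mathcal A$ and $\bar\Delta_b\le\bar\Delta_a$. Hence, for a constant $\omega$ of the game,

$$|\xi_a|\le\omega\sqrt{(N+\beta\bar\Delta_a)Q}\le\bar\Delta_a+N/\beta+\beta\omega^2Q/4.$$

The outer inequality is preserved by convex combinations, so it holds on all of $\mathcal A$. If $i\in\mathcal A$ is optimal at $p$, then

$$\sum_a\pi_a\Delta_a(p)=\sum_a\pi_a(\bar\Delta_a+\xi_a)-\bar\Delta_i-\xi_i\le4N/\beta+\beta\omega^2Q/2,$$

where we used $\sum_a\pi_a\bar\Delta_a\le N/\beta$. Taking $\beta=2\gamma/\omega^2$ proves (7).

Evaluating (3) at $p=f(x_t)$ and summing bounds the regret by $O(T/\gamma+\gamma\mathcal E(T)+1)$. For $\gamma=\sqrt{T/\mathcal E(T)}$ this is $O(\sqrt{T\mathcal E(T)})$.

Now consider a hard game. The expected number of runs of the estimators is at most two. Each action is explored with probability $n/(NT)$ per round, so

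$$\mathbb E\sum_t\sum_b\|\hat q_{b,t}-S_bf(x_t)\|^2=O(T\mathcal E(n)/n).$$

The regret of a greedy round is at most a constant times the square root of the inner sum. By Cauchy–Schwarz, the total regret is $O(n+T\sqrt{\mathcal E(n)/n})$.

Substitute Theorem 1 and Proposition 1 into the two bounds. In the hard case take $n$ to be the claimed rate, rounded up. If that exceeds $T$, the claim is trivial. □

## 6 Lower bounds

The *advantage* of a test is the difference between its acceptance probabilities under two hypotheses.

**Conjecture 1 (tensor PCA).** *Fix $k\ge3$ and let $\tau=n^{-k/4-1}$. Let $Z\in(\mathbb R^n)^{\otimes k}$ have independent standard normal entries, and let $u$ be uniform on $\{\pm1\}^n$. Every randomized polynomial-time test between $Z$ and $\tau u^{\otimes k}+Z$ has advantage $o(1)$.*

The model is due to Richard and Montanari [2014]. The usual conjecture is stronger, with any positive constant in place of the $1$ in the exponent. For evidence see Hopkins et al. [2017], Kunisky et al. [2019], Brennan and Bresler [2020], and Bresler and Harbuzova [2026].

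For the second conjecture, let $\mathrm{He}_k$ be the monic Hermite polynomial. For small $|s|$, let $\nu_s$ be the measure on the $k$ solutions of $\mathrm{He}_k(\zeta)=s$ whose moments of degree less than $k$ are those of $N(0,1)$. Then $\nu_0$ is the Gauss–Hermite rule, which has positive weights and is exact in all degrees less than $2k$. The nodes and weights are smooth in $s$. So $\nu_s$ is a probability measure, and its moments of degree less than $2k$ are Gaussian up to $O(|s|)$.

A *labelled pancake* in the unit direction $u\in\mathbb R^n$ is a pair $(X,y)$ drawn as follows. The label $y$ is a fair sign, and $\zeta\sim\nu_s$ with $s=yn^{-k/4}$. The vector $X$ is standard normal on $u^\perp$, and

$$\langle u,X\rangle=\sqrt{1-n^{-4k}}\,\zeta+N(0,n^{-4k}).$$

**Conjecture 2 (labelled pancakes).** *Fix an odd $k\ge3$ and consider $n^{k-1}$ pairs $(X,y)$. Under the null hypothesis, all $X\sim N(0,I_n)$ and all fair signs $y$ are independent. Under the alternative, the pairs are independent labelled pancakes in a common uniformly random direction. Every randomized polynomial-time test has advantage $o(1)$.*

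With $s=0$ this would be the problem of Diakonikolas et al. [2017]. The labelled form is ours, and Section 6.5 proves it for low-degree polynomial tests. We include the Gaussian smoothing because lattice reduction solves such problems when the noise is exponentially small [Diakonikolas and Kane, 2022].

**Theorem 3.** *Fix $B>0$ and any easy or hard game. Every attainable exponent is at least the value below.*

| | learner | number of types | assumption | easy | hard |
|---|---|---|---|---|---|
| (a) | any | bounded | none | $1/2$ | $2/3$ |
| (b) | any | any | none | $2/3$ | $3/4$ |
| (c) | polynomial time | bounded | Conjecture 2 | $7/10$ | $10/13$ |
| (d) | polynomial time | any | Conjecture 1 | $7/10$ | $10/13$ |
| (e) | polynomial time | bounded | Conjecture 1 | $2/3$ | $3/4$ |

*Moreover, in the first two rows of Theorem 2, no learner can lower the exponent of $d$ while keeping that of $T$.*

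### 6.1 A common opponent

Choose neighbors $i,j$, a relative interior point $p_0$ of $\mathcal C_i\cap\mathcal C_j$, and a vector $z$ with $\mathbf 1^\top z=0$ and $(\ell_j-\ell_i)^\top z=2$. In a hard game, take a pair that violates the condition for being easy, and choose $z$ so that $S_az=0$ for all $a\in\mathcal N_{ij}$. Call an action *informative* if $S_az\ne0$.

For $a\in\mathcal N_{ij}$ write $\ell_a=\frac{1+s_a}2\ell_i+\frac{1-s_a}2\ell_j$ with $|s_a|\le1$. For the other actions put $s_a=0$. By Lemma 1 there is $c_0\in(0,1]$ such that, for $|y|\le c_0$, we have $p_0+yz\ge p_0/2$ and

$$\Delta_a(p_0+yz)\ge|y|-s_ay+c_0\mathbb I\{a\notin\mathcal N_{ij}\}.\tag{8}$$

In this range, $\mathrm{KL}(p_0+yz\,\|\,p_0+y'z)\le C_0(y-y')^2$ for a constant $C_0$.

The opponent has $D$ *sites* $x_\iota$ and a model with $f(0)=p_0$ and $f(x_\iota)=p_0+F_\iota z$, where $|F_\iota|\le c_0$. Given an integer $R\ge1$ and $\varepsilon\le1$, it cycles through the sites $P$ times. Here $P=R$ in an easy game and $P=\lceil R/\varepsilon\rceil$ in a hard game, so $T=DP$. Once the learner has played $R$ informative actions at a site, all later visits to that site are replaced by the side information $0$. In an easy game no visit is ever replaced.

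Let $\bar s_\iota\in[-1,1]$ be $1/P$ times the sum of $s_{I_t}$ over the unreplaced visits to site $\iota$. Write $\langle F,F'\rangle_D=D^{-1}\sum_\iota F_\iota F'_\iota$.

The interaction can be simulated from the sites and a *pool* of $R$ independent outcomes from each $p_0+F_\iota z$. Indeed, the feedback has the known law $S_ap_0$ whenever the action is uninformative or the visit is replaced.

**Lemma 5.** *Let $c_1=c_0/256$ and $c_2=1/(128C_0)$.*

*(i) Suppose that the sites and the model are random, with $\mathbb E|F_\iota|\ge\varepsilon/2$ and $\mathbb EF_\iota^2\le2\varepsilon^2$ for all $\iota$. If the regret is at most $c_1\varepsilon T$, then $\mathbb E\langle\bar s,F\rangle_D\ge\varepsilon/4$.*

*(ii) Suppose that the pools are drawn with $F=\varepsilon y$, where $y$ is uniform on $\{\pm1\}^D$ and independent of the sites. If $R\le c_2/\varepsilon^2$, then $\mathbb E\langle\bar s,y\rangle_D\le1/8$.*

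*Proof.* (i) Let $\mathcal D$ be the set of sites with a replaced visit. It is empty in an easy game. In a hard game each such site costs at least $c_0R$, by (8). Since $\varepsilon P\le2R$, we get $\mathbb E|\mathcal D|/D\le1/128$. Cauchy–Schwarz gives $\mathbb E\,D^{-1}\sum_{\iota\in\mathcal D}|F_\iota|\le\varepsilon/8$. Summing (8) over the unreplaced visits now yields

$$c_1\varepsilon\ge\varepsilon/2-\varepsilon/8-\mathbb E\langle\bar s,F\rangle_D.$$

(ii) Flipping $y_\iota$ changes only one pool. By Pinsker's inequality, the total variation distance between its two laws is at most $\sqrt{2C_0R\varepsilon^2}\le1/8$. This bounds $\mathbb E[\bar s_\iota y_\iota]$. □

The constructions for (b)–(e) have an order $k$, which is fixed while $n\to\infty$. They satisfy

$$d=O(n),\qquad DR=n^{ak+O(1)},\qquad\varepsilon=n^{-bk+O(1)},$$

where the $O(1)$ terms in the exponents are bounded independently of $k$. Suppose that

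$$\alpha<1-\frac ba\quad\text{(easy game)},\qquad\alpha<1-\frac b{a+b}\quad\text{(hard game)}.\tag{9}$$

For any $c$, a large enough $k$ then gives $d^cT^\alpha=o(\varepsilon T)$. So it suffices in each case to rule out regret at most $c_1\varepsilon T$. The pairs $(a,b)=(3,1)$ and $(3/2,1/2)$ give the thresholds $2/3$ and $3/4$. The pair $(5/2,3/4)$ gives $7/10$ and $10/13$.

When a polynomial-time learner is run on data outside its model, we cut it off at its time bound and complete its actions arbitrarily.

### 6.2 Unconditional bounds

Let $d=kn$ and $D=n^k$. For $\iota\in[n]^k$ take the site $x_\iota=k^{-1/2}(e_{\iota_1},\dots,e_{\iota_k})$. A *product sign* is a tensor $u_1\otimes\dots\otimes u_k$ with each $u_h\in\{\pm1\}^n$.

**Lemma 6.** *Let $c_3=c_0\tanh^k(B/k)$. Suppose that $F=\sum_{l=1}^r\alpha_l\chi_l$, where the $\chi_l$ are product signs and $0<\|\alpha\|_1\le c_3D^{-1/2}$. Then some model with at most $2^krM$ types has $f(0)=p_0$ and $f(x_\iota)=p_0+F_\iota z$ for all $\iota$.*

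*Proof.* Discard the terms with $\alpha_l=0$. Put $\beta=B/(k\sqrt n)$ and $\gamma_l=\operatorname{sgn}(\alpha_l)\|\alpha\|_1/\tanh^k\beta$. Concavity gives $\tanh\beta\ge\tanh(B/k)/\sqrt n$, so $|\gamma_l|\le c_0$.

For each $\chi_l=u_1\otimes\dots\otimes u_k$, each $\xi\in\{\pm1\}^k$ and each outcome $o$, create a type with that outcome and with

$$\theta=\frac B{\sqrt{kn}}(\xi_1u_1,\dots,\xi_ku_k),\qquad\mu=|\alpha_l|\,(p_0+\gamma_l\xi_1\cdots\xi_kz)_o.$$

Summing over $\xi$, the unnormalized outcome probabilities at $x_\iota$ are

$$2^k\sum_l|\alpha_l|\big(\cosh^k\beta\;p_0+\gamma_l\sinh^k\beta\;\chi_{l,\iota}\,z\big)=2^k\|\alpha\|_1\cosh^k\beta\;(p_0+F_\iota z).$$

At $x=0$ the terms containing $z$ cancel. □

*Proof of (a), (b) and the last claim of Theorem 3.* Take $F=\varepsilon y$ with $y$ uniform, and $R=\lfloor c_2/\varepsilon^2\rfloor$. If every such $F$ is realized by a model, the two parts of Lemma 5 show that the regret exceeds $c_1\varepsilon T$.

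For (a), take $k=n=1$ and let $\varepsilon\to0$. Then $T\asymp\varepsilon^{-2}$ in an easy game and $T\asymp\varepsilon^{-3}$ in a hard one.

For (b), let $n$ be a power of two. Tensor products of the rows of a Hadamard matrix form an orthonormal basis for $\langle\cdot,\cdot\rangle_D$ that consists of product signs. By Parseval's identity and Cauchy–Schwarz, the coefficients of $y$ have $\ell_1$-norm at most $\sqrt D$. So Lemma 6 allows $\varepsilon=c_3/D$, which is the case $(a,b)=(3,1)$.

For the last claim take $k=1$. Then $y$ is itself a product sign, and $\varepsilon=c_3/\sqrt d$ is allowed. In an easy game the regret is $\Omega(d^{3/2})$ at $T\asymp d^2$. In a hard game it is $\Omega(d^2)$ at $T\asymp d^{5/2}$. These match the first two rows of Theorem 2 up to logarithms. □

### 6.3 A bounded number of types

Here the opponent places its sites close to the zeros of a hidden polynomial. A model with few types then looks, to an efficient learner, like a table of independent signs.

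*Proof of (c).* Let $k$ be odd, $d=n$ and $D=n^{k-1}$. Given pairs $(X_\iota,y_\iota)$ as in Conjecture 2, take the sites $x_\iota=X_\iota/(2\sqrt n)$.

We first build a model from the hidden direction $u$. Put $J=3k$ and $\beta=B/(2J\sqrt n)$, and let

$$Z(t)=\sum_{l=0}^Je^{lt},\qquad H(t)=\beta^k\mathrm{He}_k(t/\beta).$$

For large $n$, the coefficients of the polynomial $H$ are bounded in terms of $k$. Matching the derivatives of orders $0,\dots,J$ at zero is a fixed Vandermonde system. It gives numbers $|\alpha_l|\le C_k$ such that

$$\sum_{l=0}^J\alpha_le^{lt}=Z(t)H(t)+O(|t|^{J+1})\qquad\text{for }|t|\le1.$$

For each $l$ and each outcome $o$, create a type with that outcome, with $\theta=lBu/J$ and $\mu=(p_0+c_0\alpha_lz/C_k)_o$. There are $(3k+1)M$ types. With $t=\beta\langle u,X\rangle$, the model satisfies

$$f\Big(\frac X{2\sqrt n}\Big)=p_0+\frac{c_0}{C_k}\cdot\frac{\sum_l\alpha_le^{lt}}{Z(t)}\,z.$$

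Since $k$ is odd, $H(0)=0$ and so $f(0)=p_0$.

Under the alternative, with probability $1-o(1)$, all sites lie in the unit ball and $|\langle u,X_\iota\rangle-\zeta_\iota|\le n^{-k}$ for all $\iota$. On this event $\mathrm{He}_k(\langle u,X_\iota\rangle)=y_\iota n^{-k/4}+O(n^{-k})$. Hence

$$F_\iota=\varepsilon y_\iota+O(n^{-3k/2}),\qquad\text{where }\varepsilon=\frac{c_0}{C_k}\beta^kn^{-k/4}\asymp n^{-3k/4}.\tag{10}$$

Take $R=\lfloor c_2/\varepsilon^2\rfloor$. This is the case $(a,b)=(5/2,3/4)$.

Suppose that a polynomial-time learner has regret at most $c_1\varepsilon T$ on these models. Our test draws the pools from $p_0+\varepsilon y_\iota z$, simulates the learner, and accepts with probability $(1+\langle\bar s,y\rangle_D)/2$. It does not need $u$.

Under the null hypothesis, Lemma 5(ii) gives $\mathbb E\langle\bar s,y\rangle_D\le1/8$. Under the alternative, condition on the event above. By (10), the divergence between the simulated pools and those of the model is $O(DRn^{-3k})=o(1)$. Lemma 5(i) and Pinsker's inequality then give $\mathbb E\langle\bar s,y\rangle_D\ge1/4-o(1)$. The advantage is at least $1/16-o(1)$, contradicting Conjecture 2. □

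*Remark 1.* In this construction the assignment of types to outcomes is fixed and may be known to the learner. So under Conjecture 2, for every $c$ and every $\alpha<7/10$, there is a single finite product-testing game with ordinary logit outcomes in which no polynomial-time learner has regret $O(d^cT^\alpha)$. The minimax regret of that game is $\widetilde O(\sqrt{dT})$.

### 6.4 Reduction from tensor PCA

*Proof of (d) and (e).* Let $k\ge7$ be odd and use the sites of Section 6.2. Take $r=\lfloor n^{k/2-3}\rfloor$ for (d) and $r=1$ for (e). Let $\chi_l=u_l^{\otimes k}$ for independent uniform $u_1,\dots,u_r\in\{\pm1\}^n$, and set

$$F=\epsilon_0\sum_{l=1}^r\chi_l,\qquad\epsilon_0=\frac{c_3}{r\sqrt D},\qquad\varepsilon=\epsilon_0\sqrt r,\qquad R=\Big\lfloor\Big(\frac{c_0\tau}{6\epsilon_0}\Big)^2\Big\rfloor.$$

By Lemma 6, $F$ is realized with at most $2^krM$ types. We have $DR\asymp n^{3k/2-2}r^2$ and $\varepsilon\asymp n^{-k/2}r^{-1/2}$. So $(a,b)=(5/2,3/4)$ for (d), and $(a,b)=(3/2,1/2)$ for (e). Suppose that a polynomial-time learner has regret at most $c_1\varepsilon T$.

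*The decisions correlate with $\chi_1$.* Since $k$ is odd, each $F_\iota/\epsilon_0$ is a sum of $r$ independent fair signs. So $\mathbb EF_\iota^2=\varepsilon^2$ and $\mathbb EF_\iota^4\le3\varepsilon^4$, and Hölder's inequality gives $\mathbb E|F_\iota|\ge\varepsilon/\sqrt3$. The variables $L_l=\langle\bar s,\chi_l\rangle_D$ are exchangeable. Lemma 5(i) therefore gives $\mathbb EL_1\ge1/(4\sqrt r)$.

The sum $\sum_lL_l^2$ is at most the largest eigenvalue of the Gram matrix of the $\chi_l$. This matrix has unit diagonal, and its other entries have second moment $O(n^{-k})$. Bounding the off-diagonal part by its Frobenius norm gives $\mathbb E\sum_lL_l^2\le1+O(rn^{-k/2})\le2$. Thus $\mathbb EL_1^2\le2/r$, and Cauchy–Schwarz yields

$$\mathbb P\big(L_1>1/(8\sqrt r)\big)\ge1/128.\tag{11}$$

*The test.* We are given a tensor $Y$ as in Conjecture 1. Its spike, if present, plays the role of $\chi_1$. We draw $\chi_2,\dots,\chi_r$ ourselves.

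We use Gaussian cloning [Brennan et al., 2018]. For each $\iota$ draw standard normals $g_1,\dots,g_{2R}$, with average $\bar g$, and form the $2R$ variables $Y_\iota/\sqrt{2R}+g_h-\bar g$. Given the spike, these are independent normals of unit variance and mean $\tau\chi_{1,\iota}/\sqrt{2R}$. Under the null hypothesis they are independent standard normals.

Under the alternative, the sign $\zeta$ of each clone has mean $\delta\chi_{1,\iota}$, where

$$\delta=\mathbb P\big(|N(0,1)|\le\tau/\sqrt{2R}\big)\ge\tau/(3\sqrt R)\ge2\epsilon_0/c_0.$$

From each of the first $R$ signs, draw an outcome with law

$$p_0+\epsilon_0\Big(\zeta/\delta+\sum_{l\ge2}\chi_{l,\iota}\Big)z.$$

For large $n$ the coefficient of $z$ is at most $c_0$ in absolute value, so this is a distribution. Under the alternative, these outcomes are exactly pools for $F$. Simulate the learner on them and compute $\bar s$.

Let $Y'_\iota$ be the sum of the other $R$ clones divided by $\sqrt R$. Accept if

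$$D^{-1/2}\sum_\iota\bar s_\iota Y'_\iota>n^{1/4}.$$

Given $\bar s$ and the spike, the statistic is normal with variance at most one. Its mean is zero under the null hypothesis and $\tau\sqrt{D/2}\,L_1$ under the alternative. On the event in (11), this mean exceeds $\sqrt n/12$. The advantage is at least $1/128-o(1)$, contradicting Conjecture 1. □

### 6.5 Evidence for the second conjecture

The calculation follows the method of Kunisky et al. [2019] and Mao and Wein [2021].

**Proposition 2.** *Let $\mathbb E_0$ and $\mathbb E_1$ refer to the null and alternative hypotheses of Conjecture 2. Every polynomial $\varphi$ in the sample, of degree $L=o(n^{1/k})$, satisfies $|\mathbb E_1\varphi-\mathbb E_0\varphi|\le o(1)\sqrt{\operatorname{Var}_0\varphi}$.*

*Proof.* Products of labels and normalized Hermite polynomials are orthonormal under the null hypothesis. By Cauchy–Schwarz, it suffices to show that the squared $\mathbb E_1$-means of the nonconstant products, of degree at most $L$ in the $X$ variables, sum to $o(1)$.

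Let $h_j=\mathrm{He}_j/\sqrt{j!}$ and $\gamma_j=\mathbb E\big[\mathbb E[h_j(\langle u,X\rangle)\mid y]^2\big]$. For a multi-index $\beta$ of total degree $j$,

$$\mathbb E\big[h_\beta(X)\mid u,y,\langle u,X\rangle\big]=\binom j\beta^{1/2}u^\beta h_j(\langle u,X\rangle).$$

With $u'$ an independent copy of $u$ and $D=n^{k-1}$, the sum in question therefore equals

$$\sum_{1\le j_1+\dots+j_D\le L}\gamma_{j_1}\cdots\gamma_{j_D}\;\mathbb E\langle u,u'\rangle^{j_1+\dots+j_D}.$$

For $j\le L$ we have $0\le\mathbb E\langle u,u'\rangle^j\le t^j$, where $t=\sqrt{L/n}$. So the sum is at most $(1+\sum_{j\ge1}\gamma_jt^j)^D-1$.

The smoothing multiplies the $j$-th Hermite moment of $\nu_s$ by $(1-n^{-4k})^{j/2}\le1$. Hence $\gamma_j=0$ for $1\le j<k$, and $\gamma_j=O(n^{-k/2})$ for $k\le j<2k$. Cramér's inequality $|h_j(\zeta)|\le1.09\,e^{\zeta^2/4}$ gives $\gamma_j=O(1)$ uniformly in $j$. Thus

$$D\sum_{j\ge1}\gamma_jt^j=O\big(D(n^{-k/2}t^k+t^{2k})\big)=O(L^k/n)=o(1).\qquad\square$$

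## 7 Conclusions

A bounded logit model on the hidden outcomes can be exploited in polynomial time, with arbitrary side information and any number of latent types. Observability still decides the rate. Under the stated conjectures, however, the exponents available to an efficient learner are $7/10$ and $10/13$, even when the minimax exponents are the classical $1/2$ and $2/3$. Combining Theorem 3 with the proof of Theorem 2 shows that, under either conjecture, the exponent $2/5$ in Theorem 1 is also optimal among polynomial-time estimators.

Several questions remain. For a bounded number of types, the exact exponent rests on Conjecture 2, and it would be good to derive it from an established assumption. The number of types in our lower bounds grows with the power of $d$ to be excluded, so a small fixed number of types, such as three, is not settled. Finally, our constants are exponential in $B$, and we have not optimized their dependence on the number of actions.
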